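# Capacity Upper Bounds for the Sampled Manakov Channel with Polarisation-Mode Dispersion: Collapse to a Noncentral Chi-Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Manakov equation with distributed amplifier noise and with polarisation-mode dispersion (PMD) that is white in distance. Distance is continuous, and time is discretised by finite differences on a periodic frame of $m$ samples. The receiver knows the PMD realisation, and the transmitter does not. Suppose that the fibre coefficients, the sampling rate and the signal-to-noise ratio (SNR) are fixed, and that the Kerr and PMD coefficients are nonzero. We prove that, as the link grows, the capacity per sample approaches that given by a single noncentral chi-channel with $4m$ degrees of freedom per frame. The convergence is uniform in $m$, so the long-frame capacity per sample tends to zero although the SNR stays constant. We also prove that the long-frame pre-log is zero for any positive PMD when the nonlinearity is taken to infinity before the SNR. The bounds cover all inputs under an average power constraint and all receivers.

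## I. Introduction

Transmission over optical fibre is limited by dispersion, Kerr nonlinearity and amplifier noise [1]. For two polarisations, these effects are described by the Manakov equation (ME). Its channel capacity is unknown, even after time has been discretised. The general upper bound for discretised models, due to Kramer, Yousefi and Kschischang [2], is $\log(1+\mathrm{SNR})$ per complex sample. It does not depend on the strength of the nonlinearity.

Several lower bounds suggest that nonlinearity destroys phases but spares energies. Without dispersion, the energy of each sample carries about $\frac12\log\mathrm{SNR}$ [3]. Shevchenko *et al.* [4] obtained the same growth for a perturbative model of soliton amplitude modulation, and for the noncentral chi-channel with any even number of degrees of freedom. They left upper bounds, memory and rates per unit bandwidth as open problems. They also suggested, by analogy with noise-driven coupled oscillators, that chi-channels with many degrees of freedom might occur in nonlinear communications.

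Whether individual energies survive when the samples interact depends on the model. For a split-step model with a fixed number of segments, Yousefi [5] found that only the total energy of a frame contributes to the high-power growth. Sefidgaran and Yousefi [6] obtained a chi-channel for the total energy when the dispersion per segment does not shrink with the segment length. For the scalar model that is continuous in distance and has finite dispersion, however, they found a growth of $\frac12\log\mathrm{SNR}$ per sample, including in the limit of infinite nonlinearity.

The models above omit PMD [7], [8]. Unknown PMD is known to impair digital backpropagation [9]. Here we give the whole PMD realisation to the receiver, so that it would cost nothing in a linear fibre. We work with a periodic finite-difference model that is continuous in distance, has white PMD, and gives the transmitter no knowledge of the PMD.

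Our first result (Theorem 7) determines the long-link capacity of this model. The fibre and the sampling rate are fixed, the Kerr and PMD coefficients are nonzero, and the launch power grows in proportion to the length so as to keep the SNR constant. In the limit, a whole frame of $m$ samples is worth one use of the chi-channel of [4] with $4m$ degrees of freedom. The error per sample vanishes uniformly in $m$. Thus the capacity per sample tends to zero even when the frame length is taken to infinity first, and it has no positive lower bound that depends on the SNR alone.

Our second result (Theorem 8) concerns a fixed link in the limit of infinite nonlinearity. Any positive amount of PMD then makes the long-frame pre-log zero.

The mechanism has two parts. The Kerr effect converts amplifier noise into independent phase noise [10], and PMD converts this phase noise into a random exchange of energy between samples. This is a form of dissipation enhanced by a flow [11]. The main difficulty is that the PMD is one known process shared by all samples, so it supplies no randomness of its own. We handle this with a coupling estimate that is uniform in $m$ (Lemma 4). We also use the entropy increase behind [2], a variant of the entropy continuity bound of Polyanskiy and Wu [12], and the block method of Guo, Papanicolaou and Varadhan [13].

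## II. Continuous-time Channel Model

Let $\boldsymbol E(\ell,t)\in\mathbb C^2$ be the field at distance $\ell\in[0,Z]$ and time $t$. The ME with ideal distributed amplification and PMD is

$$
d\boldsymbol E=\imath\Big(\frac{\beta_0}{2}\boldsymbol E_{tt}+\gamma_0|\boldsymbol E|^2\boldsymbol E\Big)d\ell+\sqrt{\kappa_0}\sum_{a=1}^3\sigma_a\boldsymbol E_t\circ dB_a(\ell)+d\boldsymbol N. \tag{1}
$$

Here $\beta_0$, $\gamma_0$ and $\kappa_0$ are the dispersion, Kerr and PMD coefficients. The $\sigma_a$ are the Pauli matrices, the $B_a$ are independent real Brownian motions, and $\circ$ is the Stratonovich product. Without the amplifier noise $\boldsymbol N$, this is the diffusion limit of the Manakov-PMD equation derived in [8].

We sample with period $T_s$. Let $N_0$ be the noise power added in the sampling band per polarisation and unit length, and let $P$ be the launch power. Measuring distance in units of $Z$ and the field in units of $\sqrt{N_0Z}$ leaves four parameters:

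$$
\beta=\frac{\beta_0Z}{T_s^2},\qquad \kappa=\frac{\kappa_0Z}{T_s^2},\qquad \gamma=\gamma_0N_0Z^2,\qquad \rho=\frac{P}{2N_0Z}. \tag{2}
$$

The last of these is the SNR.

## III. Discrete-time Channel Model

### A. The Sampled Manakov Channel

A frame is a vector $q=(q_j)_{j\in\mathbb Z_m}$ with $q_j\in\mathbb C^2$ and $m\ge3$. Define the anti-Hermitian operators

$$
(Hq)_j=\frac{\imath\beta}{2}(q_{j+1}-2q_j+q_{j-1}),\qquad (G_aq)_j=\frac12\sigma_a(q_{j+1}-q_{j-1}).
$$

The channel maps $X=q(0)$ to $q(1)$ according to

$$
dq_j=\big[(Hq)_j+\imath\gamma|q_j|^2q_j\big]dz+\sqrt\kappa\sum_a(G_aq)_j\circ dB_a+dW_j. \tag{3}
$$

The $2m$ components of $W$ are independent circular complex Brownian motions of variance $z$. The variables $X$, $B$ and $W$ are independent. In Itô form, $H$ is replaced by $\Lambda=H+\frac\kappa2\sum_aG_a^2$. All our results concern (3).

The capacity in nats per frame, and the long-frame capacity per sample, are

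$$
C_m\triangleq\sup_{\mathbb E\|X\|^2\le2m\rho}I\big(X;q(1)\,\big|\,B\big),\qquad \bar C\triangleq\limsup_{m\to\infty}\frac{C_m}{m}.
$$

Thus $\bar C$ is a rate per second per unit of sampling bandwidth.

### B. The Noncentral Chi-Channel

The chi-channel with $2n$ degrees of freedom maps $x\ge0$ to $\|xe_1+N\|$. Here $e_1$ is a unit vector in $\mathbb C^n$ and $N$ is circular Gaussian with identity covariance. Let $C_\chi(n,s)$ be its capacity when the input has second moment at most $s$.

This function is concave in $s$ and vanishes at $s=0$. The channel is a degraded version of a real Gaussian channel with noise variance $1/2$, so

$$
C_\chi(n,s)\le\tfrac12\log(1+2s). \tag{4}
$$

By [4, Theorem 3], $C_\chi(n,s)\ge\frac12\log s-O(1)$ as $s\to\infty$, for each $n$.

## IV. Main Results

Unless stated otherwise, $\gamma\ne0$ and $\kappa>0$. We write

$$
r=2+\rho,\qquad \lambda=1+\kappa+|\beta|,\qquad g=|\gamma|/\lambda .
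$$

The letter $c$ denotes an absolute constant whose value may change from line to line.

For laws on $\mathbb C^{2m}=\mathbb R^{4m}$, let $h$ be differential entropy and $D$ relative entropy. Let $J(\mu)=\int|\nabla f|^2/f$ be the Fisher information of a law $\mu$ with density $f$. We use the distance

$$
w(\mu,\mu')=\inf\ \mathbb E\,\frac1m\sum_j|Y_j-Y_j'|,
$$

where the infimum is over couplings of $Y\sim\mu$ and $Y'\sim\mu'$. We need four operations on a law $\mu$.

- $\mu^\alpha$ results from adding independent circular Gaussian noise of covariance $\alpha I$.
- $\bar\mu$ results from multiplying each sample by an independent uniform phase.
- $\mathcal A\mu$ results from applying an independent Haar unitary to each *block*. Given $L\ge3$, the blocks are $\lfloor m/L\rfloor$ arcs of lengths in $[L,2L)$ that partition $\mathbb Z_m$. If $m<L$, the whole frame is one block.
- $P_s\mu$ results from running the *exchange diffusion* for time $s$.

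To define the last operation, let $\Gamma$ range over the six matrices $\sigma_a$ and $\imath\sigma_a$. Let $M_{j,\Gamma}$ have $\Gamma$ in position $(j,j+1)$, $-\Gamma^\dagger$ in position $(j+1,j)$, and zeros elsewhere. The exchange diffusion has generator $\frac1{16}\sum_M\partial_M^2$, where $\partial_M$ differentiates along $y\mapsto My$ and the sum has $6m$ terms. It multiplies the frame by a random unitary matrix, and is a relative of the Brownian momentum process [14]. Both $\mathcal A$ and $P_s$ commute with the addition of noise.

Fix an admissible input, and let $\nu_z$ be the conditional law of $q(z)$ given $(X,B)$. It depends only on $X$ and on $B$ up to distance $z$. Put

$$
\mathcal J(z)=\frac{\mathbb EJ(\nu_z)}m,\qquad p(z)=\min\Big\{1,\sqrt{\mathbb ED(\nu_z\|\bar\nu_z)/m}\Big\}.
$$

We use Marton's inequality [15] in the following form. If $Q$ is a product of $m$ laws, any law $Q'$ can be coupled with $Q$ so that the expected fraction of differing coordinates is at most $\sqrt{D(Q'\|Q)/2m}$.

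Let $[q]$ denote the $m$ circles $\{e^{\imath\theta}q_j\}$. Given $[q]$, the law $\bar\nu_z$ is a product of uniform laws. Hence $\nu_z$ and $\bar\nu_z$ have a coupling in which the circles agree and, on average over $(X,B)$, a fraction at most $p(z)$ of the phases differ. We call this the *phase coupling*. By Cauchy–Schwarz and the energy bound in Lemma 1,

$$
\mathbb E\,w(\nu_z,\bar\nu_z)\le c\sqrt{r\,p(z)}. \tag{5}
$$

The first two lemmas show that $\nu_z$ is smooth at most distances, and that smoothness makes entropy continuous.

**Lemma 1.** *Given $(X,B)$, the norm $\|q(z)\|$ has the law of $\|X+W(z)\|$. In particular, $\mathbb E\|q(z)\|^2\le2mr$ and $C_m\ge C_\chi(2m,2m\rho)$. Moreover,*

$$
\int_{1/2}^1\mathcal J(z)\,dz\le16\log r .
$$

**Lemma 2.** *If $\mu$ and $\mu'$ have finite second moments and $J(\mu)<\infty$, then*

$$
h(\mu')-h(\mu)\le5m\,\big(J(\mu)/m\big)^{1/4}\,w(\mu,\mu')^{1/2}.
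$$

*Proofs:* See Appendix A. ∎

The next three lemmas describe the loss of information. The phases become nearly uniform, uniform phases turn known PMD into the exchange diffusion, and this diffusion erases the direction of each block.

**Lemma 3.** $\displaystyle\int_{3/4}^1p(z)\,dz\le c\,r\,g^{-1/256}.$

*Proof:* See Appendix B. ∎

**Lemma 4.** *If $3/4\le z_0<z_1\le1$ and $\Delta=z_1-z_0$, then*

$$
\mathbb E\,w\big(\bar\nu_{z_1},(P_{\kappa\Delta}\bar\nu_{z_0})^\Delta\big)\le c\Big(r\lambda e^{c\lambda\Delta}\int_{z_0}^{z_1}p(z)\,dz\Big)^{1/2}.
$$

*Proof:* See Appendix C. ∎

**Lemma 5.** *There is a constant $a_L$, depending only on $L$, with the following property. If $\mu$ is a random law with $\mathbb E\int\|y\|^2d\mu\le2mr$, and $\alpha,S>0$, then*

$$
\frac1{mS}\int_0^S\mathbb ED\big(P_s\mu^\alpha\,\|\,\mathcal AP_s\mu^\alpha\big)\,ds\le a_L\log\Big(1+\frac{32\log(1+r/\alpha)}S\Big).
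$$

*Proof:* See Appendix D. ∎

Together the lemmas give a nonasymptotic bound.

**Theorem 6.** *Consider (3) with $\gamma\neq0$ and $\kappa>0$. For an integer $L\ge3$, $0<\alpha\le1$ and $0<\Delta_0\le\varepsilon\le1/8$, let*

$$
\mathcal E=a_L\log\Big(1+\frac{32\log(1+r/\alpha)}{\kappa\Delta_0}\Big)+c\Big(\frac{\alpha\log r}\varepsilon\Big)^{1/4}+\frac{cLr\,e^{c\lambda\Delta_0}}{\varepsilon\alpha\,g^{1/1024}}. \tag{6}
$$

*Then*

$$
\frac{C_m}m\le\frac1{2L}\log\Big(1+\frac{4Lr}\alpha\Big)+\mathcal E\qquad(m\ge L), \tag{7}
$$

$$
\frac{C_m}m\le\frac{C_\chi(2m,2m\rho)}m+6\varepsilon\rho+\mathcal E\qquad(3\le m<L). \tag{8}
$$

*Proof:* For $z$ with $\mathcal J(z)<\infty$, define

$$
G(z)=\frac1m\,\mathbb E\big[h(\mathcal A\nu_z^\alpha)-h(\nu_z)\big].
$$

We first find a distance at which $G$ is small. Take $z_0\in[1-2\varepsilon,1-\varepsilon]$ and $\Delta\in(0,\Delta_0]$. Set

$$
z_1=z_0+\Delta,\qquad \nu=\nu_{z_1},\qquad \pi=(P_{\kappa\Delta}\bar\nu_{z_0})^\Delta,\qquad \omega=\mathbb E\,w(\nu,\pi).
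$$

We split $h(\mathcal A\nu^\alpha)-h(\nu)$ as

$$
\big[h(\mathcal A\nu^\alpha)-h(\mathcal A\pi^\alpha)\big]+\big[h(\mathcal A\pi^\alpha)-h(\pi^\alpha)\big]+\big[h(\pi^\alpha)-h(\nu)\big].
$$

Lemma 2 bounds the first bracket, since $J(\mathcal A\pi^\alpha)\le8m/\alpha$ and $w(\mathcal A\nu^\alpha,\mathcal A\pi^\alpha)\le\sqrt{2L}\,w(\nu,\pi)$. It also bounds the third, since $w(\nu,\pi^\alpha)\le w(\nu,\pi)+\sqrt{2\alpha}$. The second bracket equals $D(\pi^\alpha\|\mathcal A\pi^\alpha)$. By data processing, it is at most $D(f_{\kappa\Delta}\|\mathcal Af_{\kappa\Delta})$, where $f_s=P_s\bar\nu_{z_0}^\alpha$. Hölder's inequality gives

$$
G(z_1)\le c\Big(\frac L\alpha\Big)^{1/4}\omega^{1/2}+\frac{\mathbb ED(f_{\kappa\Delta}\|\mathcal Af_{\kappa\Delta})}m+c\,\mathcal J(z_1)^{1/4}\big(\omega^{1/2}+\alpha^{1/4}\big).
$$

Now average over independent uniform choices of $z_0$ and $\Delta$. The density of $z_1$ is at most $1/\varepsilon$, so the average of $\mathcal J(z_1)$ is at most $16\varepsilon^{-1}\log r$. The average of $\int_{z_0}^{z_1}p$ is at most $\Delta_0\varepsilon^{-1}\int_{3/4}^1p$. By (5) and Lemmas 3 and 4, the average of $\omega$ is therefore at most

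$$
c\,r\,e^{c\lambda\Delta_0}\varepsilon^{-1/2}g^{-1/512}.
$$

Lemma 5 with $S=\kappa\Delta_0$ bounds the average of the middle term. A second use of Hölder's inequality shows that the average of $G(z_1)$ is at most $\mathcal E$. Fix $z\in[1-2\varepsilon,1]$ with $G(z)\le\mathcal E$.

Let $V$ be obtained from $q(z)$ by adding noise of covariance $\alpha I$ and then applying a Haar unitary to each block. Neither operation decreases entropy. Data processing gives

$$
I(X;q(1)|B)\le I(X;q(z)|B)\le h(V|B)-\mathbb Eh(\nu_z)\le I(X;V|B)+m\mathcal E. \tag{9}
$$

The law of $V$ given $q(z)$ depends only on the block norms of $q(z)$. The channel from these norms to $V$ is equivalent to parallel chi-channels.

If $m\ge L$, there are $k\le m/L$ blocks, with total mean energy at most $2mr$. By (4) and concavity,

$$
I(X;V|B)\le\frac k2\log\Big(1+\frac{4mr}{k\alpha}\Big).
$$

The right side increases with $k$, which proves (7).

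If $m<L$, there is one block. Lemma 1 and the concavity of $C_\chi$ give

$$
I(X;V|B)\le C_\chi(2m,2m\rho/z)\le z^{-1}C_\chi(2m,2m\rho).
$$

Since $C_\chi(2m,2m\rho)\le2m\rho$ and $z^{-1}-1\le3\varepsilon$, this proves (8). ∎

We now state the principal result.

**Theorem 7.** *Fix $\rho>0$ and $b\ge0$. Along any sequence of channels (3) with $\kappa\to\infty$, $|\beta|\le b\kappa$ and $|\gamma|/\kappa\to\infty$,*

$$
\sup_{m\ge3}\ \frac{\big|C_m-C_\chi(2m,2m\rho)\big|}{m}\longrightarrow0. \tag{10}
$$

*Consequently $\bar C\to0$, and $C_m\to C_\chi(2m,2m\rho)$ for each $m$. In particular, this holds when $Z\to\infty$ in (2) with $\beta_0$, $\gamma_0\ne0$, $\kappa_0>0$, $N_0>0$, $T_s$ and $\rho$ fixed.*

*Proof:* Lemma 1 gives $C_m\ge C_\chi(2m,2m\rho)\ge0$. Given $\delta>0$, make the following choices in order.

1. Choose $\varepsilon\le1/8$ with $6\varepsilon\rho\le\delta$.
2. Choose $\alpha$ so that the second term of (6) is at most $\delta$.
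3. Choose $L$ so that the first term of (7) is at most $\delta$.
4. Choose $S$ so that the first term of (6) is at most $\delta$ when $\Delta_0=S/\kappa$.

For large $\kappa$ we have $\Delta_0\le\varepsilon$ and $\lambda\Delta_0\le(2+b)S$. Since $g\to\infty$, the last term of (6) tends to zero. By (7) and (8), the upper limit of the left side of (10) is at most $3\delta$.

By (4), $C_\chi(2m,2m\rho)/m\to0$ as $m\to\infty$, so $\bar C\to0$. Finally, in (2), $\kappa$ and $|\gamma|/\kappa$ are proportional to $Z$, while $\beta/\kappa$ is constant. ∎

A fixed amount of PMD already removes the logarithmic growth when the nonlinearity is strong enough.

**Theorem 8.** *Fix $\kappa_*>0$ and $b\ge0$. As $\rho\to\infty$, we have $\bar C=o(\log\rho)$ uniformly over channels (3) with $\kappa\ge\kappa_*$, $|\beta|\le b\kappa$ and $g\ge(2+\rho)^{1024}$. In particular, for any fixed $\beta$ and $\kappa>0$,*

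$$
\lim_{\rho\to\infty}\ \limsup_{|\gamma|\to\infty}\ \frac{\bar C}{\log\rho}=0 .
$$

*Proof:* Take $\alpha=1$, $\varepsilon=1/8$ and $\Delta_0=\kappa_*/(8\kappa)$. Then $\kappa\Delta_0$ is constant and $\lambda\Delta_0$ is bounded. For fixed $L$, the three terms of (6) are $O(\log\log\rho)$, $O((\log\rho)^{1/4})$ and $O(1)$. By (7), the upper limit of $\bar C/\log\rho$ is at most $1/(2L)$, and $L$ is arbitrary. ∎

The following examples show that neither $\gamma\ne0$ nor $\kappa>0$ can be dropped.

**Example 1.** If $\gamma=0$, the receiver can invert the unitary propagator. Then $\bar C=2\log(1+\rho)$ at every length and for every amount of PMD.

**Example 2.** If $\beta=\kappa=0$, the samples do not interact, and each $|q_j(1)|$ is the output of a chi-channel with four degrees of freedom. Hence $\bar C\ge C_\chi(2,2\rho)\ge\frac12\log\rho-O(1)$ for every $\gamma$ and every length. For $\gamma_0\ne0$, Theorem 7 shows that adding any $\kappa_0>0$ to this fibre makes the long-link limit zero.

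## V. Conclusions

We determined the long-link capacity, at fixed SNR, of the finite-difference Manakov channel with white PMD known to the receiver. It equals the capacity of one noncentral chi-channel per frame, with an error per sample that vanishes uniformly in the frame length. The chi-channels with many degrees of freedom studied in [4] thus arise as exact limits of a nonlinear channel with memory.

The results have three main limitations. First, they concern (3). In our limits the nonlinear length is much shorter than the dispersion length of one sample, so (3) need not approximate (1), and we make no claim about the waveform channel. Second, the exponents have not been optimised, and Theorem 6 gives no useful numbers at practical distances. Third, we have not treated $P\to\infty$ with the link and the noise fixed, or PMD known to the transmitter. These cases remain open.

## Appendix A: Proofs of Lemmas 1 and 2

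*Lemma 1.* Condition on $(X,B)$. Let $U(z)$ be the unitary propagator of (3) with $\gamma=0$ and $W=0$. Then $v=U^{-1}q$ solves

$$
dv=F(z,v)\,dz+dW',
$$

where $W'$ has the law of $W$. The drift $F$ is continuous in $z$, cubic in $v$, divergence-free and orthogonal to $v$.

By Itô's formula, $\|v\|^2$ solves the same squared Bessel equation as $\|X+W\|^2$. This gives global existence and the law of the norm. Modulating $\|X\|$ alone gives the lower bound on $C_m$.

For the last claim, multiply $F$ by a smooth radial cutoff. The drift stays divergence-free and orthogonal to $v$, and now has bounded derivatives. Integration by parts in the Fokker–Planck equation gives $dh/dz=J/4$.

Stam's inequality in $\mathbb R^{4m}$ states that $J\ge8\pi em\,e^{-h/2m}$ [16]. Thus $\frac d{dz}e^{h/2m}\ge\pi e$, and $h\ge2m\log(\pi e/2)$ at $z=1/2$. At $z=1$, the maximum-entropy bound gives $h\le2m\log[\pi e(1+\|X\|^2/2m)]$. Therefore

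$$
\int_{1/2}^1J\,dz\le8m\log\big(2+\|X\|^2/m\big).
$$

As the cutoff is removed, the laws converge in total variation. The inequality persists by lower semicontinuity of $J$ and Fatou's lemma. Jensen's inequality and $2+2\rho\le r^2$ finish the proof.

*Lemma 2.* Couple $Y\sim\mu$ and $Y'\sim\mu'$ optimally for $w$. Let $N$ be independent of both, with $4m$ independent real Laplace coordinates of scale $a$.

The logarithm of the density $f$ of $Y+N$ is $(1/a)$-Lipschitz for the $\ell^1$ norm. Hence

$$
h(Y')\le h(Y'+N)\le-\mathbb E\log f(Y'+N)\le h(Y+N)+\frac{2m\,w(\mu,\mu')}a .
$$

The HWI inequality for Lebesgue measure [17, Ch. 20] states that $h(\mu_1)-h(\mu_0)\le J(\mu_0)^{1/2}W_2(\mu_0,\mu_1)$, where $W_2$ is the quadratic Wasserstein distance. It gives $h(Y+N)\le h(Y)+a\sqrt{8mJ(\mu)}$. Optimising over $a$ proves the lemma with the constant $2^{9/4}<5$.

## Appendix B: Proof of Lemma 3

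Since $p\le1$, we may assume $g\ge7$. Put

$$
\delta=g^{-3/4}/\lambda\le1/4,\qquad s=|\gamma|\delta=g^{1/4}.
$$

Fix $z\in[3/4,1]$ with $\mathcal J(z)$ and $\mathcal J(z-\delta)$ finite. Write $x=q(z-\delta)$ and $\mu=\nu_{z-\delta}$. Define the Kerr map $\Phi(x)_j=x_je^{\imath\gamma\delta|x_j|^2}$.

*Step 1: over the distance $\delta$, the channel is close to $\Phi$.* Let

$$
\phi_j(u)=\gamma\int_{z-\delta}^u|q_j|^2,\qquad \tilde q_j=e^{-\imath\phi_j}q_j .
$$

The Itô equation for $\tilde q$ has no Kerr term. Since $\|\Lambda\|\le2\lambda$, $\|G_a\|\le1$ and $\lambda\delta\le1$,

$$
\mathbb E\|\tilde q(u)-x\|^2\le c\,mr\lambda\delta\qquad(z-\delta\le u\le z).
$$

Let $\psi_j=\phi_j(z)-\gamma\delta|x_j|^2$. Cauchy–Schwarz gives

$$
\sum_j\mathbb E|\psi_j|\le c\,mrs\sqrt{\lambda\delta}=c\,mr\,g^{-1/8}.
$$

Also $|q_j(z)-\Phi(x)_j|\le|\tilde q_j(z)-x_j|+|x_j|\sqrt{2|\psi_j|}$. Another use of Cauchy–Schwarz yields

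$$
\mathbb E\,w(\nu_z,\Phi\mu)\le c\,r\,g^{-1/16}. \tag{11}
$$

*Step 2: $\Phi$ randomises the phases of a smooth law.* Write $n_j=x_j/|x_j|$ and

$$
s|x_j|^2/2\pi=k_j+\xi_j,\qquad k_j\in\{0,1,\dots\},\quad \xi_j\in[0,1).
$$

Let $\mu'$ have the same $(k,n)$ marginal as $\mu$. Under $\mu'$, let the $\xi_j$ be conditionally independent with densities $(k_j+\xi)/(k_j+\frac12)$. These are the conditional densities induced by Lebesgue measure. The density of $\mu'$ therefore depends only on $(k,n)$, and $D(\mu\|\mu')=h(\mu')-h(\mu)$.

Changing $\xi_j$ moves $x_j$ by at most $\sqrt{2\pi/s}$. Lemma 2 thus gives

$$
\frac{\mathbb ED(\mu\|\mu')}m\le c\Big(\frac{\mathcal J(z-\delta)}s\Big)^{1/4}.
$$

Apply Marton's inequality conditionally on $(k,n)$. It couples $\mu$ and $\mu'$ so that the expected fraction of differing samples is at most $c(\mathcal J(z-\delta)/s)^{1/8}$. The map $\Phi$ acts sample by sample and preserves each modulus. By Cauchy–Schwarz,

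$$
\mathbb E\,w(\Phi\mu,\Phi\mu')\le c\sqrt r\,\big(\mathcal J(z-\delta)/s\big)^{1/16}. \tag{12}
$$

Under $\mu'$, each $\xi_j$ can be coupled to a uniform variable with failure probability $1/(8k_j+4)$. A failure moves $\Phi(x)_j$ by at most $2\sqrt{2\pi(k_j+1)/s}$. Making all the $\xi_j$ uniform therefore costs at most $c/\sqrt s$ in $w$.

After this change, $\Phi(x)_j$ is within $\sqrt{2\pi/s}$ of

$$
\sqrt{2\pi k_j/s}\;e^{\pm2\pi\imath\xi_j}\,n_j,
$$

where the sign is that of $\gamma$. The law $\zeta$ of this last vector satisfies $\bar\zeta=\zeta$, and $w(\Phi\mu',\zeta)\le c/\sqrt s$.

*Step 3: conversion to relative entropy.* Applying common random phases to a coupling shows that $w(\bar\nu_z,\zeta)\le w(\nu_z,\zeta)$. With (11) and (12), this gives

$$
\mathbb E\,w(\nu_z,\bar\nu_z)\le c\,r\,\big(1+\mathcal J(z-\delta)\big)^{1/16}g^{-1/64}.
$$

Since $D(\nu_z\|\bar\nu_z)=h(\bar\nu_z)-h(\nu_z)$, Lemma 2 implies

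$$
p(z)\le c\,r^{1/4}\big(1+\mathcal J(z)+\mathcal J(z-\delta)\big)^{9/64}g^{-1/256}.
$$

Integrate over $z$, and apply Jensen's inequality and Lemma 1.

## Appendix C: Proof of Lemma 4

Cut $[z_0,z_1]$ into $N-1$ equal cells of length $\tau/2$. In the interior of the $k$th cell, choose a point $u_k$ where $p$ is at most its average over that cell. Set $u_0=z_0$, $u_N=z_1$ and $\tau_k=u_{k+1}-u_k$. Then $\tau_k\le\tau$ and

$$
\sum_{k=0}^{N-1}\tau_k\,p(u_k)\le\tau+2\int_{z_0}^{z_1}p. \tag{13}
$$

We introduce a comparison process $y$, which starts with conditional law $\bar\nu_{z_0}$. Between grid points it obeys (3) with $\gamma=0$ and the same $B$. At each grid point its samples receive fresh independent uniform phases.

Let $\pi_k$ be the law of $y$ given $(X,B)$ just after the randomisation at $u_k$. We bound $w(\bar\nu_{z_1},\pi_N)$ uniformly in $m$, and then identify the limit of $\pi_N$.

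### A. The Cost Function

The input may have large energy peaks, so we use a weighted cost. With $|i-j|$ denoting cyclic distance, put

$$
T_j(y)=1+\sum_i2^{-|i-j|}|y_i|^2,\qquad \Psi(q,y)=\sum_j\frac{\min_\theta|q_j-e^{\imath\theta}y_j|^2}{T_j(y)} .
$$

The cost $\Psi$ depends only on $[q]$ and $[y]$. The weights satisfy

$$
|y_i|^2\le T_i\le2^{|i-j|}T_j,\qquad \sum_jT_j\le m+3\|y\|^2. \tag{14}
$$

Let $mK_k$ be the minimal expected cost over couplings of $\nu_{u_k}$ and $\pi_k$, averaged over $(X,B)$. Optimal couplings can be chosen measurably [17, Ch. 5]. Clearly $K_0=0$.

### B. One Step of the Coupling

Condition on $X$ and on $B$ up to $u_k$. Make the following choices independently of all later increments of $B$ and $W$.

1. Draw $([q],[y])$ from an optimal coupling.
2. Given $[q]$, draw $(q,q^\circ)$ from the phase coupling of $\nu_{u_k}$ and $\bar\nu_{u_k}$, independently of $[y]$.
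3. Let $y_j$ be the point of its circle nearest to $q_j^\circ$. If all points are equally near, choose one uniformly.

Given both sets of circles, the phases of $q^\circ$ are independent and uniform. Rotating $q^\circ_j$ rotates $y_j$ by the same angle, so the phases of $y$ are also independent and uniform. Hence $q\sim\nu_{u_k}$ and $y\sim\pi_k$.

Write $q_j=R_jq_j^\circ$ with $|R_j|=1$. Then

$$
\Psi(q,y)=\sum_j\frac{|q_j-R_jy_j|^2}{T_j(y)},\qquad \mathbb E\,\#\{j:R_j\ne1\}\le m\,p(u_k).
$$

On $[u_k,u_{k+1}]$, let $q$ obey (3), and define

$$
R_j(u)=R_j\exp\Big(\imath\gamma\int_{u_k}^u|q_j|^2\Big).
$$

Let $R$ be the corresponding diagonal unitary matrix. Drive $y$ by $B$ and by $dW'=R^{-1}dW$. By Lévy's characterisation, the increments of $(B,W')$ have the same law as those of $(B,W)$ and are independent of the past. Thus both processes have the required conditional laws given $(X,B)$.

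The amplifier noise cancels in $e=q-Ry$:

$$
de_j=\imath\gamma|q_j|^2e_j\,du+\big(\Lambda e+[\Lambda,R]y\big)_j\,du+\sqrt\kappa\sum_a\big(G_ae+[G_a,R]y\big)_j\,dB_a. \tag{15}
$$

The term containing $\gamma$ only rotates $e_j$, so it does not affect $|e_j|^2$. The matrices $\Lambda$ and $G_a$ couple samples at distance at most 2. Also $([\Lambda,R]y)_j=\sum_i\Lambda_{ji}(R_i-R_j)y_i$, and likewise for $G_a$. Define

$$
V_j=\sum_{|i-j|\le2}\big(|e_i|^2+T_j|R_i-1|^2\big).
$$

By (14) and (15), the drift of $|e_j|^2$ is at most $c\lambda V_j$ in modulus. Its quadratic variation grows at a rate of at most $c\lambda V_j^2$. The linear equation for $y$ and (14) give the corresponding bounds $c\lambda T_j$ and $c\lambda T_j^2$ for $T_j(y)$.

Itô's formula for a quotient now shows that the drift of $|e_j|^2/T_j$ is at most $c\lambda V_j/T_j$. Using (14) again, the drift of $\Xi=\sum_j|e_j|^2/T_j$ is at most

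$$
c\lambda\Big(\Xi+\sum_j|R_j(u)-1|^2\Big).
$$

Since $|e^{\imath\theta}-1|^2\le2|\theta|$, the last sum has expectation at most $4m\,p(u_k)+4mr|\gamma|\tau$.

At $u_{k+1}$ we have $\Psi\le\Xi$, and randomising the phases of $y$ leaves $\Psi$ unchanged. Localisation and Gronwall's inequality give

$$
K_{k+1}\le e^{c\lambda\tau_k}\Big[K_k+c\lambda\tau_k\big(p(u_k)+r|\gamma|\tau\big)\Big].
$$

By (13),

$$
\limsup_{N\to\infty}K_N\le c\lambda e^{c\lambda\Delta}\int_{z_0}^{z_1}p. \tag{16}
$$

In an optimal coupling at $z_1$, align each $y_j$ with $q_j$ and apply a common independent uniform phase to the pair. This couples $\bar\nu_{z_1}$ with $\pi_N$. Since $\mathbb E\|y\|^2\le2mr$, Cauchy–Schwarz and (14) give

$$
\mathbb E\,w(\bar\nu_{z_1},\pi_N)\le\sqrt{7rK_N}. \tag{17}
$$

### C. The Limit of the Comparison Process

In this part $m$ is fixed. The error terms may depend on it, because they vanish as $N\to\infty$.

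Unitary maps preserve the law of the amplifier noise. Hence $\pi_N$ is obtained from $\bar\nu_{z_0}$ by applying

$$
\Theta_NU_{N-1}\cdots\Theta_1U_0\Theta_0 \tag{18}
$$

and adding noise of covariance $\Delta I$. Here $U_k$ is the linear propagator on $[u_k,u_{k+1}]$, and the $\Theta_k$ are independent matrices of uniform sample phases.

Let $\varrho$ be a finite-dimensional unitary representation of $U(2m)$, with derivative $\varrho'$. The operator $\Pi=\mathbb E\varrho(\Theta)$ is an orthogonal projection. Given $B$, the mean of $\varrho$ on (18) is $Q_{N-1}\cdots Q_0$, where $Q_k=\Pi\varrho(U_k)\Pi$. The $Q_k$ are independent contractions.

An operator placed between two factors $\Pi$ may be replaced by its average under conjugation by $\varrho(\Theta)$. The average of $H$ is $-\imath\beta I$, which generates a common phase rotation. Hence $\Pi\varrho'(H)\Pi=0$. Moreover,

$$
\Theta G_a\Theta^{-1}=\frac12\sum_j\big(\cos\vartheta_j\,M_{j,\sigma_a}+\sin\vartheta_j\,M_{j,\imath\sigma_a}\big),
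$$

where $\vartheta_j$ is the phase difference between samples $j$ and $j+1$. For $m\ge3$ these differences are uniform and pairwise independent. Therefore

$$
\Pi\varrho'(G_a)\Pi=0,\qquad \frac12\sum_a\Pi\varrho'(G_a)^2\Pi=\mathcal L\Pi,\qquad \mathcal L=\frac1{16}\sum_M\varrho'(M)^2,
$$

and $\mathcal L$ commutes with $\Pi$. The Itô expansion of $\varrho(U_k)$ gives

$$
\mathbb EQ_k=e^{\kappa\tau_k\mathcal L}\Pi+O(\tau_k^2),\qquad \mathbb E\|Q_k-\mathbb EQ_k\|^2=O(\tau_k^2).
$$

The difference between the product of the $Q_k$ and the product of their means telescopes into martingale increments. Its mean square is $O(\sum_k\tau_k^2)$, which tends to zero. Thus $Q_{N-1}\cdots Q_0\to e^{\kappa\Delta\mathcal L}\Pi$ in mean square.

By the Peter–Weyl theorem, the conditional law of (18) converges weakly, in probability. Its limit is one phase randomisation followed by the exchange diffusion for time $\kappa\Delta$. The group is compact and the second moments are bounded, so

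$$
\mathbb E\,w\big(\pi_N,(P_{\kappa\Delta}\bar\nu_{z_0})^\Delta\big)\to0 .
$$

Together with (16) and (17), this proves the lemma.

## Appendix D: Proof of Lemma 5

*Step 1: entropy production.* The density $f_s$ of $P_s\mu^\alpha$ is a Gaussian mixture, so it is smooth, positive and bounded. Put

$$
\mathcal I(f)=\sum_M\int\frac{(\partial_Mf)^2}{f}.
$$

The fields $\partial_M$ generate rotations. Integrating by parts on each sphere about the origin gives

$$
h(f_S)-h(f_0)=\frac1{16}\int_0^S\mathcal I(f_s)\,ds.
$$

We have $h(f_0)\ge2m\log(\pi e\alpha)$ and $\mathbb Eh(f_S)\le2m\log[\pi e(r+\alpha)]$. Hence

$$
\mathbb E\int_0^S\mathcal I(f_s)\,ds\le32m\log(1+r/\alpha). \tag{19}
$$

*Step 2: one block.* Number the samples of a block $1,\dots,l$. Consider the Lie algebra generated by the $M_{j,\Gamma}$ with $1\le j<l$, acting at the point $(v,0,\dots,0)$ with $|v|=1$.

The commutator $[M_{1,\sigma_a},M_{1,\sigma_b}]$ acts on the first sample as $-[\sigma_a,\sigma_b]$. These commutators give the three tangent directions within that sample.

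Iterated commutators along the block give matrices with $\Gamma_1\cdots\Gamma_{k-1}$ in position $(1,k)$ and minus its adjoint in position $(k,1)$. The real span of the six matrices $\Gamma$ contains all traceless complex matrices. These commutators therefore give every direction in sample $k$, for $2\le k\le l$.

The orbit of our point is thus open in the unit sphere of $\mathbb C^{2l}$. An open orbit of a group of isometries is also closed. So the action is transitive, and the fields and their commutators span the tangent space everywhere.

Hörmander's estimate [18] now gives, for some $\theta>0$,

$$
\|u\|_{H^\theta}^2\le c_l\Big(\|u\|_2^2+\sum_M\|\partial_Mu\|_2^2\Big).
$$

The norms refer to the uniform probability measure on the sphere, and the sum runs over the fields of the block. Sobolev embedding bounds $\|u\|_d^2$ in the same way, for some $d>2$. Compactness of the embedding into $L^2$, together with transitivity, gives a Poincaré inequality. These two inequalities imply the tight form [19, Sec. 6.2]

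$$
\|u\|_d^2\le\|u\|_2^2+c_l'\sum_M\|\partial_Mu\|_2^2 .
$$

For a probability density $\varphi$ on the sphere, Jensen's inequality gives $\int\varphi\log\varphi\le\frac d{d-2}\log\|\sqrt\varphi\|_d^2$. Taking the worst constant over $3\le l<2L$, we obtain

$$
\int\varphi\log\varphi\le a_L\log\Big(1+\sum_M\int\frac{(\partial_M\varphi)^2}\varphi\Big). \tag{20}
$$

*Step 3: all blocks.* Given the block norms, $\mathcal Af_s$ is a product of uniform laws on spheres. Relative entropy with respect to a product law is at most the sum, over the factors, of the conditional relative entropies given all other factors [19, Sec. 5.2].

Apply (20) to each conditional law and use Jensen's inequality. With $k\le m$ blocks, this gives

$$
D(f_s\|\mathcal Af_s)\le a_Lk\log\Big(1+\frac{\mathcal I(f_s)}k\Big)\le a_Lm\log\Big(1+\frac{\mathcal I(f_s)}m\Big).
$$

Average over $s$ and $\mu$. Jensen's inequality and (19) complete the proof.
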